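# A short analysis of tube-based optimization for systems with convex dynamics: convergence conditions and counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract—** We revisit the theorem of Lishkova and Cannon that their tube-based sequence of convex programs converges to a local minimum of an optimal control problem with implicit convex dynamics. The theorem is false as written, even for a scalar system. We give a short proof of the first-order statement that the original argument addresses, in any state dimension and with state, input and terminal constraints. We assume that the Jacobian of the model with respect to the next state is invertible and satisfies a sign condition relative to the tube cross-sections. Then every cluster point that satisfies a constraint qualification is a Karush-Kuhn-Tucker (KKT) point. The proof uses one explicit test tube and no multipliers of the convex programs. The whole sequence converges if all cluster points satisfy the qualification and one of them is an isolated KKT point or a strict local minimum. Examples show that neither the sign condition nor the qualification can be omitted.

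## I. INTRODUCTION

Trajectory generation and model predictive control (MPC) both require an optimal control problem to be solved in limited time. With nonlinear dynamics this problem is generally nonconvex, and it is often replaced by a sequence of convex programs. Schemes whose iterates remain feasible are particularly useful, since they can be interrupted at any stage.

For inequality constraints, such schemes go back to the inner approximations of Marks and Wright [1]. Their cluster points are KKT points under suitable assumptions (see for example [2]), and convergence of the whole sequence has been studied for semialgebraic data [3]. Nonlinear equality constraints usually have no useful convex inner approximation, so tube-based methods enclose the trajectory in a sequence of sets instead. This is done in [4] using Brouwer's theorem, and in [5], [6] using convexity properties of an explicit model.

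Lishkova and Cannon [7] extended the latter approach to implicit convex models. Their main result [7, Theorem 5] asserts convergence to a local minimum. The same assertion appears for explicit models in [6, Theorem 3] and has recently been used in [8]. The proof in [7] is written for a scalar state without inequality constraints. It compares the KKT systems of the convex and nonlinear problems at a fixed point, using eight families of multipliers. This comparison can give only first-order optimality, and the stronger assertion is in fact false (Example 1). We therefore prove a corrected theorem rather than the printed one.

Our proof rests on the following observation. Given a strictly feasible descent direction of the linearized problem, we can thicken it into a thin tube and scale that tube down until every constraint holds strictly. The same tube then lowers the cost at all nearby seeds, which is impossible at a cluster point. This treats all dimensions and constraints at once, and does not presuppose that the iterates converge. The use of strictly feasible directions is classical [9], and our contribution is the tube construction that makes it applicable here.

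Section II states the problem and the hypotheses added to [7]: an invertibility and sign condition, and a constraint qualification. Under these hypotheses, Section III proves first-order optimality of cluster points and gives sufficient conditions for convergence of the whole sequence. No result of [6] or [7] is assumed. Section IV presents the counterexamples. Closed-loop stability is not reconsidered.

## II. PROBLEM FORMULATION

Consider the model

$$g(x_{k+1},x_k,u_k)=0 \tag{1}$$

with $x_k\in\mathcal X\subseteq\mathbb R^{n_x}$, $u_k\in\mathcal U\subseteq\mathbb R^{n_u}$ and $g$ taking values in $\mathbb R^{n_x}$. We work at one sampling instant, with a given state $x_0\in\mathcal X$. Vector and matrix inequalities are entrywise, and $\mathbf 1$ is the vector of ones.

Write $z=(x_1,\dots,x_N,u_0,\dots,u_{N-1})$ and $Z=\mathcal X^{N-1}\times\mathcal X_N\times\mathcal U^N$. Let $G(z)$ stack the left sides of (1) for $k=0,\dots,N-1$. The receding horizon optimal control problem (RHOCP) for a reference $(x^r,u^r)$ is

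**nMPC RHOCP:**

$$\min_z J(z)\quad\text{subject to}\quad z\in Z,\quad G(z)=0, \tag{2}$$

$$J(z)=\sum_{k=0}^{N-1}\big(\|x_k-x_k^r\|_Q^2+\|u_k-u_k^r\|_R^2\big)+\|x_N-x_N^r\|_{Q_N}^2 .$$

*Assumption 1:* The sets $\mathcal X$, $\mathcal U$ and $\mathcal X_N\subseteq\mathcal X$ are closed and convex, and $Q,R,Q_N$ are positive definite. The map $g$ is continuously differentiable near $\mathcal D=\mathcal X\times\mathcal X\times\mathcal U$, and its components are convex on $\mathcal D$. A feasible point $z^0$ of (2) is given.

For feasible $z$, the trajectories of the linearized model form the affine space

$$L(z)=\{y: G'(z)(y-z)=0\}.$$

We call $z$ *regular* if $L(z)$ meets $\operatorname{int}Z$. We call $z$ a *KKT point* if, for some $\lambda$,

$$\big(\nabla J(z)+G'(z)^\top\lambda\big)^\top(y-z)\ge0\quad\text{for all }y\in Z. \tag{3}$$

If the relative interiors of two convex sets meet, the normal cone to their intersection is the sum of their normal cones [10, Corollary 23.8.1]. Hence a regular $z$ that minimizes $J$ over $L(z)\cap Z$ is a KKT point.

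To specify the tube cross-sections, fix an invertible matrix $T$ and write $a\preceq b$ for $Ta\le Tb$. A *box* is a nonempty set $\{s:\underline s\preceq s\preceq\bar s\}$. Diagonal matrices $T$ give the usual coordinate boxes.

*Assumption 2:* Throughout $\mathcal D$, the matrix $C=\partial g/\partial x_{k+1}$ is invertible and $TC^{-1}\ge0$.

*Remark 1:* Assumption 2 holds in each of the following cases.

- The model is scalar and $C$ never vanishes, with $T=\operatorname{sign}C$.
- The model is explicit, $g=f(x_k,u_k)-x_{k+1}$, with $T=-I$.
- The matrix $C$ is constant and invertible, with $T=C$.
- The absolute column sums of $C^{-1}-I$ are at most $1/2$, with $T=I+\mathbf 1\mathbf 1^\top$, whose entries lie in $[1,2]$. This covers discretizations with $C=I+O(h)$ uniformly on $\mathcal D$, for small step $h$.

For invertible $C$ and full-dimensional polytopic constraints, regularity is the Mangasarian-Fromovitz constraint qualification. It holds whenever $x_1,\dots,x_N$ are interior to their constraint sets and $\mathcal U$ has nonempty interior. In the scalar, unconstrained setting of the Appendix of [7], Assumption 2 and regularity thus reduce to $C\ne0$.

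## III. TUBE-BASED APPROACH

Fix a gain $K$. Given a feasible seed $z=(x,u)$, define the perturbed model and its linearization at the origin:

$$\begin{aligned}g_k(s',s,c)&=g(x_{k+1}+s',\,x_k+s,\,u_k+Ks+c),\\ \ell_k(s',s,c)&=C_ks'+\Phi_ks+E_kc .\end{aligned} \tag{4}$$

Since $g_k(0,0,0)=0$, convexity gives

$$\ell_k\le g_k \tag{5}$$

whenever the argument of $g$ lies in $\mathcal D$.

A *tube* $\tau$ consists of vectors $c_0,\dots,c_{N-1}$, boxes $S_1,\dots,S_N$ and points $s_k^-,s_k^+\in S_k$. With $S_0=\{0\}$, its set of state and input perturbations is

$$P(\tau)=\prod_{k=1}^{N}S_k\times\prod_{k=0}^{N-1}(KS_k+c_k).$$

**cMPC RHOCP:**

$$V(z)=\min_\tau\ \max_{y\in z+P(\tau)}J(y) \tag{6a}$$

subject to

$$z+P(\tau)\subseteq Z, \tag{6b}$$

$$g_k(s_{k+1}^-,s,c_k)\le0\le\ell_k(s_{k+1}^+,s,c_k)\quad\text{for all }s\in S_k,\ 0\le k<N. \tag{6c}$$

Given (6b), convexity shows that it suffices to check (6c) at the vertices of $S_k$.

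*Remark 2:* This is program (11) of [7] with box cross-sections. The costs agree because $J$ is separable. In [7], the inequalities (6c) are imposed at all points of sets $S_k^\pm\subseteq S_k$. Replacing each of these sets by one of its points preserves feasibility and cost.

**Algorithm 1** (the inner iteration of [7], without its stopping test). For $n=0,1,\dots$:

1. Find any minimizer $\tau^n$ of (6) at the seed $z^n=(x,u)$, with control perturbations $c^n$.
2. Set $z^{n+1}=(\tilde x,\tilde u)$, where $\tilde x_0=x_0$ and

$$\tilde u_k=u_k+K(\tilde x_k-x_k)+c_k^n,\qquad g(\tilde x_{k+1},\tilde x_k,\tilde u_k)=0,\qquad \tilde x_{k+1}\in\mathcal X. \tag{7}$$

### A. Feasibility and convergence guarantees

We first show that the tube contains the updated trajectory. The following lemma is a form of the classical monotone Newton theorem [11], [12, Section 13.3].

*Lemma 1:* Let $\phi$ be continuously differentiable near a convex set $Y$. Suppose that, on $Y$, its components are convex, $\phi'$ is invertible and $T(\phi')^{-1}\ge0$. Then $\phi$ has at most one zero in $Y$. If a box $S\subseteq Y$ contains points $a,b$ with $\phi(a)\le0\le\phi(b)$, then $S$ contains a zero.

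*Proof* Take any $a,b\in Y$ with $\phi(a)\le0\le\phi(b)$, and let $\hat b=b-\phi'(b)^{-1}\phi(b)$. Convexity gives $\phi(b)+\phi'(b)(a-b)\le0\le\phi(b)$. Multiplying by $T\phi'(b)^{-1}\ge0$ yields

$$a\preceq\hat b\preceq b. \tag{8}$$

Applying (8) to two zeros, in both orders, proves uniqueness.

For existence, keep $a\in S$ and let $b$ minimize $\mathbf 1^\top Tb$ over the nonempty compact set $\{b\in S:\phi(b)\ge0\}$. Then $\hat b\in S$ by (8), and $\phi(\hat b)\ge\phi(b)+\phi'(b)(\hat b-b)=0$. Minimality and (8) force $\hat b=b$, so $\phi(b)=0$. □

This justifies the cost comparison used in [6], [7].

*Theorem 1 (Feasibility and descent):* Under Assumptions 1 and 2, Algorithm 1 is well defined, every $z^n$ is feasible for (2), and

$$J(z^{n+1})\le V(z^n)\le J(z^n). \tag{9}$$

*Proof* Suppose $z^n$ is feasible. The zero tube satisfies (6b)-(6c) and has cost $J(z^n)$. Since $J$ is coercive, the parameters $c_k,\underline s_k,\bar s_k,s_k^\pm$ of feasible tubes with at most this cost form a compact set. Thus a minimizer exists and $V(z^n)\le J(z^n)$.

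If $s=\tilde x_k-x_k\in S_k$, then (5) and (6c) allow us to apply Lemma 1 to $g_k(\cdot,s,c_k^n)$ on $\mathcal X-x_{k+1}$, with $a=s_{k+1}^-$ and $b=s_{k+1}^+$. So (7) determines a unique $\tilde x_{k+1}$, which lies in $x_{k+1}+S_{k+1}$. By induction on $k$, we have $z^{n+1}\in z^n+P(\tau^n)$. This gives feasibility and $J(z^{n+1})\le V(z^n)$. □

The next lemma replaces the comparison of KKT systems.

*Lemma 2:* Let Assumption 1 hold, and let $z$ be a feasible seed at which all $C_k$ are invertible. Suppose $L(z)$ meets the open set

$$\Omega=\{y\in\operatorname{int}Z: J(y)<J(z)\}.$$

Then, at every feasible seed sufficiently close to $z$, program (6) has a feasible tube of cost less than $J(z)$.

*Proof* Take $y\in L(z)\cap\Omega$ and write $y-z=(d_1,\dots,d_N,v_0,\dots,v_{N-1})$. Set $d_0=0$ and $c_k=v_k-Kd_k$, so that $\ell_k(d_{k+1},d_k,c_k)=0$.

Let $w_k=C_k^{-1}\mathbf 1$ and choose a box $B$ containing all $\pm w_k$. Choose $\rho$ larger than $\|\Phi_kb\|_\infty$ for all $k$ and all $b\in B$. For $\varepsilon>0$, define a tube $\tau$ by these $c_k$ and

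$$S_{k+1}=d_{k+1}+\varepsilon\rho^{k+1}B,\qquad s_{k+1}^\pm=d_{k+1}\pm\varepsilon\rho^{k+1}w_k. \tag{10}$$

The set $z+P(\tau)$ shrinks to $\{y\}$ as $\varepsilon\to0$, so we can fix $\varepsilon$ with $z+P(\tau)\subset\Omega$. Every $s\in S_k$ equals $d_k+\varepsilon\rho^kb$ for some $b\in B$, with $b=0$ when $k=0$. Therefore

$$\ell_k(s_{k+1}^\pm,s,c_k)=\varepsilon\rho^k(\pm\rho\mathbf 1+\Phi_kb), \tag{11}$$

which is strictly positive for the plus sign and strictly negative for the minus sign.

Now multiply all data of the tube by $t\in(0,1]$. Convexity of $Z$ and $J$ gives $z+tP(\tau)\subset\Omega$, and the signs in (11) are unchanged. Moreover,

$$g_k(ts_{k+1}^-,ts,tc_k)=t\,\ell_k(s_{k+1}^-,s,c_k)+o(t).$$

We can thus fix $t$ so that the scaled tube satisfies (6c) strictly at each of its finitely many vertices.

Finally, keep this tube and move the seed to a nearby feasible $z'$. The compact set $z'+tP(\tau)$ remains in $\Omega$, and the vertex inequalities persist by continuity of $g$ and $g'$. The tube is therefore feasible at $z'$, with cost less than $J(z)$. □

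*Theorem 2 (First-order optimality):* Under Assumptions 1 and 2, the sequence $(z^n)$ is bounded, its cluster points are feasible and have the same cost, and every regular cluster point is a KKT point of (2).

*Proof* By (9), the sequence lies in the compact set of feasible points with cost at most $J(z^0)$. Every cluster point $\bar z$ satisfies

$$J(\bar z)=\lim_{m\to\infty} J(z^m)\le V(z^n)\quad\text{for all }n.$$

By Lemma 2, no point of $L(\bar z)\cap\operatorname{int}Z$ has cost less than $J(\bar z)$. If $\bar z$ is regular, this set is nonempty and hence dense in the convex set $L(\bar z)\cap Z$. So $\bar z$ minimizes $J$ over $L(\bar z)\cap Z$ and is a KKT point. □

*Remark 3:* Lemma 2 does not use the sign condition, and its proof works with any polytope $B$ containing the $\pm w_k$. Suppose the permitted cross-sections include all translates and dilates of some full-dimensional polytope. Then, in any dimension, a regular seed with invertible $C_k$ at which the zero tube is optimal is a KKT point. This is the fixed-point statement considered in the Appendix of [7].

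The remaining two results give conditions for convergence of the whole sequence.

*Corollary 1:* Under Assumptions 1 and 2, suppose a regular cluster point $\bar z$ has a multiplier $\lambda$ in (3) for which $J+\lambda^\top G$ is strictly convex on $Z$. This holds, for example, if $\lambda\ge0$ or $g$ is affine. Then $\bar z$ is the unique global minimizer of (2), and $z^n\to\bar z$.

*Proof* By (3), $\bar z$ is the unique minimizer over $Z$ of $J+\lambda^\top G$, which equals $J$ at feasible points. All cluster points of the bounded sequence are feasible with cost $J(\bar z)$, so they equal $\bar z$. □

*Theorem 3 (Convergence of the iterates):* Let Assumptions 1 and 2 hold, and suppose all cluster points are regular. Then $c^n\to0$ and $z^{n+1}-z^n\to0$. If some cluster point is an isolated KKT point or a strict local minimizer of (2), the whole sequence converges to it.

*Proof* See the Appendix.

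## IV. EXAMPLES

All three examples have $N=1$, $K=0$, $Q=I$ and zero reference, and they satisfy Assumptions 1-3 of [7]. In particular, under zero input the successor of $x$ is $0$ in Examples 1 and 3, and $x/2$ in Example 2. The terminal sets are therefore invariant. The infinite horizon costs are $\|x\|^2$ and $\frac43\|x\|^2$ respectively, and are bounded by $\|x\|_{Q_N}^2$.

**Example 1** (The limit need not be a local minimum). Let

$$g=p(u_k)-x_{k+1},\qquad p(u)=u^2-4u,$$

with $x_0=0$, $R=2$, $Q_N=1$, $\mathcal U=[-4,4]$ and $\mathcal X=\mathcal X_N=[-5,5]$. The cost of an input $u$ is

$$j(u)=2u^2+p(u)^2,\qquad j'(u)=4u(u-3)^2 .$$

Take a seed input $u\in(3,4)$. Write $v=u+c_0$, and let $q(v)=p(v)-(v-u)^2$ be the tangent to $p$ at $u$. Constraint (6c) requires $x_1+S_1\supseteq[q(v),p(v)]$. The cost in (6a) is thus at least $2v^2+q(v)^2$, whose unique minimizer is

$$v^*=u-\frac{u(u-3)^2}{1+2(u-2)^2}. \tag{12}$$

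Since $1+2(u-2)^2-u(u-3)=u^2-5u+9>0$, we have $3<v^*<u$. Hence $-5<q(v^*)\le p(v^*)<0$, and the interval $[q(v^*),p(v^*)]$ is feasible and attains the lower bound.

So (12) is the update of Algorithm 1. From every initial input in $(3,4)$, the inputs decrease to $3$, the only fixed point of (12) in $[3,4)$. No inequality constraint is active there, and $j$ is strictly increasing near $3$. The limit is a regular KKT point but not a local minimum, although Assumption 2 holds. As the model is explicit, this contradicts [6, Theorem 3] as well as [7, Theorem 5].

**Example 2** (The sign condition cannot be omitted). Let $e_1=(1,0)^\top$ and

$$g=C\big(x_{k+1}-\tfrac12x_k-e_1u_k\big),\qquad C=\begin{bmatrix}1&1\\-1&1\end{bmatrix},$$

with $x_0=2e_1$, $R=1$, $Q_N=2I$, $\mathcal U=[-1,1]$ and $\mathcal X=\mathcal X_N=[-3,3]^2$. As cross-sections, use either coordinate boxes or polytopes with freely chosen vertices.

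For a new input $v$, the true successor is $\xi e_1$ with $\xi=1+v$. By (6c), the point $(\alpha,\beta)=x_1+s_1^+$ satisfies $\beta\ge|\alpha-\xi|$, so its terminal cost is $2(\alpha^2+\beta^2)\ge\xi^2$. The segment with endpoints $x_1+s_1^\pm=(\xi/2,\pm\xi/2)$ is a feasible cross-section attaining this bound.

Whatever the seed, (6) therefore minimizes $4+v^2+(1+v)^2$ and returns $v=-1/2$. The true cost $4+v^2+2(1+v)^2$ has derivative $1$ there, and no inequality constraint is active. The limit is not a KKT point.

The successor $(1/2,0)$ also lies outside the tube, contrary to [7, Lemma 1]. Each component of $g$ vanishes somewhere on the segment, but they do not vanish at the same point. With the boxes defined by $T=C$, Corollary 1 gives convergence to the true minimizer $v=-2/3$.

**Example 3** (Regularity cannot be omitted). Let $g=u_k[1]+u_k[2]^2-x_{k+1}$, with $x_0=0$, $R=I$, $Q_N=1$, $\mathcal U=[-2,2]^2$, $\mathcal X=[-1,1]$ and $\mathcal X_N=\{0\}$. At the seed input $(-1,1)$, constraints (6b)-(6c) give $S_1=\{0\}$ and

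$$c_0[1]+2c_0[2]+c_0[2]^2\le0\le c_0[1]+2c_0[2].$$

Thus $c_0=0$ and the iteration never moves. However, the feasible inputs $(-\theta^2,\theta)$ have cost $\theta^4+\theta^2$, whose derivative at $\theta=1$ is nonzero. The seed is neither a KKT point nor a local minimum.

## V. CONCLUSION

The convergence theorem of [7] does not hold in its printed form. Under Assumptions 1 and 2, a single test tube shows that every regular cluster point is a KKT point, in any dimension and with all constraints retained. Examples 2 and 3 show that the added hypotheses cannot simply be dropped, and Example 1 shows that they do not give local minimality. Convergence of the whole sequence is established here only under the further conditions of Corollary 1 or Theorem 3.

## APPENDIX

We prove Theorem 3. At the seed $z^n$, define $d_0^n=0$ and determine $d_{k+1}^n$ from $\ell_k(d_{k+1}^n,d_k^n,c_k^n)=0$. By (5) and (6c), Lemma 1 also applies to $\ell_k(\cdot,s,c_k^n)$ for $s\in S_k$. Induction gives $d_k^n\in S_k$. The point

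$$y^n=z^n+\big((d_k^n)_{k=1}^N,\ (Kd_k^n+c_k^n)_{k=0}^{N-1}\big)$$

therefore belongs to both $L(z^n)$ and $z^n+P(\tau^n)$. In particular, $y^n\in Z$ and $J(y^n)\le J(z^n)$.

Consider any convergent subsequence of the bounded triples $(z^n,y^n,z^{n+1})$, with limit $(\bar z,\bar y,\hat z)$. Then $\bar y\in L(\bar z)\cap Z$ and $J(\bar y)\le J(\bar z)$. Theorem 2 and (3) give $\nabla J(\bar z)^\top(\bar y-\bar z)\ge0$, so strict convexity of $J$ forces $\bar y=\bar z$. Hence $c^n\to0$ along the subsequence.

Passing to the limit in (7) gives $\hat u_k=\bar u_k+K(\hat x_k-\bar x_k)$. Both $\hat z$ and $\bar z$ are feasible and start at $x_0$, so uniqueness in Lemma 1 gives $\hat z=\bar z$ by induction on $k$. As the convergent subsequence was arbitrary, $c^n\to0$ and $z^{n+1}-z^n\to0$.

The last step is a standard argument (compare [12, Section 14.1]). All cluster points are KKT points with the same cost. If one of them, $\bar z$, is an isolated KKT point or a strict local minimizer, some closed ball $W$ of positive radius centred at $\bar z$ contains no other cluster point. The iterates lying in $W$ then converge to $\bar z$. Since the steps tend to zero, $z^n\in W$ implies $z^{n+1}\in W$ for all large $n$. The sequence thus eventually stays in $W$ and converges to $\bar z$. □
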